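\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\g}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ph}{ph}

\title{The horizon of the extremal variogram:\\ sharp limits for learning deep extremal trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimum spanning trees based on empirical extremal variograms are a standard tool for learning extremal tree models. Their high-dimensional guarantees implicitly keep the radius of the tree bounded. We show that a restriction of this kind is necessary and locate the boundary. Assume a second order condition with exponent $\xi\le1$, uniform moment and non-degeneracy conditions on the edges, and a number $k$ of exceedances that is at least polylogarithmic in the sample size $n$ and the dimension $d$. The empirical variogram is then reliable up to distance $\frac{\xi}{1+\xi}\log(n/k)$ from its root and, in the worst case, no further. For trees of radius $r\gg\log d$, the worst-case sample size of the variogram tree is $\exp\{(1+1/\xi+o(1))r\}$ for the best root, and no data-driven choice of root weights and threshold improves on this. On a H\"usler--Reiss path this is exponential in $d$, and the customary equal weights square it, while the extremal correlation needs $O(\log d)$ observations. For noisy max-stable data in which most pairs are weakly dependent, we show that the combined variogram estimates a feature of the bulk, and that suitable noise makes it return any prescribed tree. A locally rooted estimator works for every radius.
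\end{abstract}

\section{Introduction}\label{sec:intro}

Rare events at many locations have to be modelled from few observations. Extremal graphical models \citep{EH20} make this feasible by imposing conditional independence on the multivariate Pareto distribution $\g Y$ that describes the threshold exceedances of a random vector $\g X=(X_1,\dots,X_d)$. The sparsest connected graphs are trees, and \citet{EV22} showed that these can be learned without a parametric model. They compute a minimum spanning tree, using either the extremal correlations $\chi_{ij}$ or a weighted average
\begin{equation}\label{eq:avg}
\hat\Gamma^w=\sum_{m=1}^d w_m\hat\Gamma^{(m)}
\end{equation}
of empirical extremal variograms. The matrix $\hat\Gamma^{(m)}$ is computed from those $k$ of the $n$ observations that are largest at the root $m$.

Of the two, the variogram has become the preferred statistic. In the simulations of \citet{EV22}, the combined variogram with $w_m=1/d$ clearly outperforms the extremal correlation, and its advantage grows with $d$. Their Theorems~3 and~4 give error bounds of similar form for both methods, which allow $\log d$ to grow almost linearly in $n$. In their Remark~5 they ask for the best weights $w$. Empirical variograms are also the input of methods for more general graphs \citep{ELV21,REZ23,WZ23,ET24}, whose high-dimensional guarantees rest on the concentration bounds of \citet{ELV21}.

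An observation that is extreme at the root need not be extreme elsewhere. \citet{EV22} point to this as the main technical difficulty in their proofs. The resulting bias motivates the clipped moments of \citet{HS26}, and \citet{HRSE26} study how bias and variance depend on the conditioning event. The existing high-dimensional bounds control the bias by a condition that is uniform over all pairs of nodes. This forces the tree to have bounded radius in a natural distance; see Remark~\ref{rem:T}. If the dependence on the edges is fixed, it excludes every growing sequence of trees of bounded degree. To our knowledge it has not been determined whether this restriction comes from the proofs or from the estimator.

We show that it comes from the estimator. Our setting is non-parametric. We assume the usual second order condition with exponent $\xi$, moment and non-degeneracy conditions on the edges only, and a polylogarithmic lower bound on $k$. Each root then has a \emph{horizon}
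\[
h=\frac{\xi}{1+\xi}\log(n/k).
\]
Roughly speaking, the variogram tree is correct if, seen from every node, the roots beyond the horizon carry a weight much smaller than $1/h^2$. In the worst case it is wrong if at some node they carry a weight much larger than $1/h^2$. The second statement holds for all weights if the radius $r$ satisfies $r\gg\log d$, and for any prescribed single root as soon as $r\to\infty$. It is proved by one explicit distribution that works simultaneously for all these weights and thresholds, so that it covers data-driven tuning.

For $r\gg\log d$ this determines the worst-case sample size as $\exp\{(1+1/\xi+o(1))r\}$. It also gives a worst-case answer to the question on weights: on this scale it is optimal to put all weight on a centre of the tree. For a H\"usler--Reiss path with parameter $\lambda$ on each edge and $\xi=1$, the worst-case sample sizes are as follows.
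\begin{center}
\begin{tabular}{ll}
extremal correlation \citep{EV22} & $O(\log d)$\\
extremal variogram, best weights & $\exp\{(1+o(1))\lambda d/2\}$\\
combined extremal variogram & $\exp\{(1+o(1))\lambda d\}$
\end{tabular}
\end{center}
The combined variogram, which is the best of the three in the simulations, is thus the worst.

The phenomenon also occurs in standard models. For max-stable data with additive noise, the simulation design of \citet{EV22}, we prove that thresholding has asymptotically no effect on the combined variogram if most pairs are weakly dependent. This result does not need a tree structure. Our lower bounds concern the estimators based on~\eqref{eq:avg} and not the learning problem itself. Indeed, we show that rooting the variogram locally removes the dependence on the radius.

Section~\ref{sec:back} introduces the models and estimators. The matching upper and lower bounds are in Section~\ref{sec:horizon}. Section~\ref{sec:bulk} treats noisy max-stable data and Section~\ref{sec:local} the locally rooted estimator. The proofs are collected in the Appendix.

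\section{Extremal tree models and their variograms}\label{sec:back}

\subsection{Multivariate Pareto distributions}

Let $V=\{1,\dots,d\}$ with $d\ge3$. An exponent measure is a measure $\Lambda$ on $[0,\infty)^d\setminus\{\g 0\}$ with $\Lambda(tA)=t^{-1}\Lambda(A)$ for $t>0$ and $\Lambda(y_i>1)=1$ for $i\in V$. Its normalized restriction to $\{\|\g y\|_\infty>1\}$ is the law of a multivariate Pareto vector $\g Y$. Its restriction to $\{y_m>1\}$ is the law of a vector $\g Y^m=P\g W^m$, where $P$ is standard Pareto and independent of the extremal function $\g W^m$, with $W^m_m=1$ and $\E W^m_i\le1$. The extremal correlation and the extremal variogram are
\[
\chi_{mi}=\chi_{im}=\E\min(W^m_i,1),\qquad \Gamma^{(m)}_{ij}=\Var(\log Y^m_i-\log Y^m_j).
\]
The max-stable vector $\g Z$ associated with $\g Y$ is the componentwise maximum of a Poisson process with intensity $\Lambda$. It has margins $\bP(Z_i\le x)=e^{-1/x}$.

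The observed vector $\g X$ has continuous marginal distribution functions $F_i$. We write $U_i=1-F_i(X_i)$ and $L_i=-\log U_i$, so that $L_i$ is standard exponential. The following second order condition links $\g X$ to $\g Y$.
\begin{enumerate}
\item[(B)] There are $\xi\in(0,1]$ and $K_B<\infty$ such that for all $I\subset V$ with $|I|\in\{2,3\}$ and all $\g u\in[0,1]^I$,
\[
\big|\bP(U_i\le u_i,\ i\in I)-\Lambda(y_i>1/u_i,\ i\in I)\big|\le K_B\|\g u\|_\infty^{1+\xi}.
\]
\end{enumerate}
Up to the value of $K_B$, this is condition (B) of \citet{EV22}, by inclusion--exclusion and the equivalence in their Supplementary Material. Exponents $\xi>1$ cannot occur for the trees of interest here; see Remark~\ref{rem:xi}.

\subsection{Extremal tree models}

Let $\g Y$ be an extremal graphical model on the tree $T=(V,E)$. Write $\ph(mi)$ for the set of edges on the path from $m$ to $i$, and $|mi|$ for their number. By Propositions~1 and~4 of \citet{EV22}, for each root $m$,
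\begin{equation}\label{eq:tree}
\g W^m\stackrel{(d)}{=}\Big(\prod_{e\in\ph(mi)}W_e\Big)_{i\in V},\qquad
\Gamma^{(m)}_{ij}=\sum_{e\in\ph(ij)}\Var(\log W_e).
\end{equation}
Here all edges point away from $m$, the $W_e$ are independent, and $W_{(u,v)}$ is distributed as $W^u_v$. Our only assumption on the model concerns single edges.
\begin{enumerate}
\item[(E)] The vector $\g Y$ is an extremal graphical model on $T$, and there are $a,\gamma>0$ and $K_W<\infty$ such that $\Var(\log W_e)\ge a$ and $\E W_e^{-\gamma}\le K_W$ for both orientations $e$ of every edge.
\end{enumerate}
We measure how far an extreme at $m$ has decayed on reaching $i$ by
\[
D_{mi}=-\E\log W^m_i .
\]
This distance is additive along directed paths, but it need not be symmetric. The radius and the diameter of the model are
\[
r=\min_{m\in V}\max_{i\in V}D_{mi},\qquad \Delta=\max_{m,i\in V}D_{mi},
\]
and a node attaining the minimum is called a centre.

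\begin{example}\label{ex:HR}
For a H\"usler--Reiss tree with parameter matrix $\Gamma$, the variable $\log W^m_i$ is normal with mean $-\Gamma_{mi}/2$ and variance $\Gamma_{mi}$. Hence $D_{mi}=\Gamma_{mi}/2$. If the edge parameters lie in a fixed compact subset of $(0,\infty)$, then (E) holds and $\Delta=2r+O(1)$. In this case the gaps $\chi_{ij}-\chi_{uv}$, for non-adjacent $u,v$ and $\{i,j\}\in\ph(uv)$, are bounded away from zero. By Theorem~3 of \citet{EV22}, the tree $\hat T_\chi$ based on extremal correlations is then consistent under (B) as $d\to\infty$, provided that $k/n$ is small enough and $k/\log d$ is large enough.
\end{example}

Under (E), the distance $D$ is comparable to the graph distance.

\begin{lemma}\label{lem:edges}
Assume (E). There are positive constants, depending only on $a,\gamma,K_W$, such that the following hold for all nodes $m,i$ and oriented edges $e$.
\begin{itemize}
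\item[(i)] $c_1|mi|\le D_{mi}\le C_1|mi|$, $\ \Var(\log W^m_i)\le CD_{mi}$ and $\E(\log W_e)^4\le C$.
\item[(ii)] $\chi_{mi}\le e^{-c|mi|}$, and $\chi_{mi}\ge c$ if $|mi|=1$.
\item[(iii)] For each $\delta>0$ there is a constant $\theta>0$, depending also on $\delta$, such that $\E(W^m_i)^{-\theta}\le\exp\{\theta(1+\delta)D_{mi}\}$.
\end{itemize}
\end{lemma}

\begin{remark}\label{rem:T}
Condition (T) of \citet{EV22} asks that $\E(W^m_i)^{-\gamma}\le K_W$ for \emph{all} pairs. By Jensen's inequality it implies $\Delta\le\gamma^{-1}\log K_W$. Assumption~1 of \citet{ELV21}, with constants $K,\xi$, implies $\bP(Y^m_i\le q)\le Kq^\xi$ for $q\le1$, and thus $\Delta\le1+K/\xi$. With constants free of $d$, both results therefore concern models of bounded diameter, and nothing below contradicts them.
\end{remark}

\subsection{Estimation}

Let $\g X_1,\dots,\g X_n$ be independent copies of $\g X$. Let $R_{ti}$ be the rank of $X_{ti}$ among $X_{1i},\dots,X_{ni}$, where the largest value has rank one. As in \citet{ELV21}, we let $\hat\Gamma^{(m)}_{ij}$ be the empirical variance of the $k$ numbers
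\[
\log R_{ti}-\log R_{tj},\qquad t:R_{tm}\le k .
\]
We use the divisor $k$; this choice does not affect any spanning tree. For a probability vector $w$ on $V$, let $\hat T^w$ be a minimum spanning tree for the matrix~\eqref{eq:avg}. We write $\hat T^{(m)}$ if $w_m=1$.

All limits are taken as $n\to\infty$. The dimension, the tree and the distributions may change with $n$, while the constants in (B) and (E) stay fixed. We call $k$ \emph{admissible} if
\[
k_0:=\lceil(\log n)^5\log(nd)\rceil\le k\le n.
\]
This includes all sequences for which Theorem~4 of \citet{EV22} yields consistency. Throughout we use the notation
\[
q=k/n,\qquad \ell=\log(1/q),\qquad \beta=\frac{\xi}{1+\xi},\qquad h=\beta\ell .
\]
The symbols $\bP_{m,q}$ and $\E_{m,q}$ refer to the conditional law given $U_m\le q$. The pre-asymptotic variogram $\Gamma^{(m)}_{ij}(q)$ is the variance of $L_i-L_j$ under $\bP_{m,q}$, and $\Gamma^w(q)=\sum_mw_m\Gamma^{(m)}(q)$.

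The stochastic error of the empirical variogram is small for every distribution. The next bound has more logarithms than those of \citet{ELV21}, but it needs no tail condition.

\begin{proposition}\label{prop:conc}
There is a universal constant $C$ such that, for all large $n$ and every $\g X$ with continuous margins, with probability at least $1-1/n$,
\[
\max_{k\ \mathrm{admissible}}\ \max_{i,j,m\in V}\big|\hat\Gamma^{(m)}_{ij}-\Gamma^{(m)}_{ij}(k/n)\big|\le C(\log n)^{-1/2}.
\]
\end{proposition}

\section{The horizon of the extremal variogram}\label{sec:horizon}

The value of $h$ can be guessed as follows. Given $U_m\le q$, the variable $U_i$ is typically of size $qe^{D_{mi}}$. At this level, condition (B) allows a mass of order $(qe^{D_{mi}})^{1+\xi}$ to be misplaced. This matches the mass $q$ of the conditioning event when $D_{mi}=h$. To state the results we define
\[
\pi_w(s)=\max_{i\in V}\sum_{m\in V}w_m\one\{D_{mi}>s\},
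\]
the largest weight of roots that lie further than $s$ from one node.

\subsection{Inside the horizon}

\begin{proposition}\label{prop:bias}
Assume (B) and (E), and let $\delta\in(0,1)$. There are $c,C>0$, depending only on $\delta$ and the constants in (B) and (E), such that for $q\le1/e$,
\[
\big|\Gamma^{(m)}_{ij}(q)-\Gamma^{(m)}_{ij}\big|\le Cq^c\qquad\text{whenever }\max(D_{mi},D_{mj})\le(1-\delta)h .
\]
\end{proposition}

The proof adapts the truncation argument of \citet[Proposition~3]{EV22}. It leads to the following guarantee for trees of unbounded radius.

\begin{theorem}\label{th:upper}
Assume (B) and (E), and let $\delta\in(0,1)$. There are $c_0,q_0>0$, depending only on $\delta$ and the constants in (B) and (E), such that the following holds for large $n$ with probability at least $1-1/n$. We have $\hat T^w=T$ simultaneously for all admissible $k\le q_0n$ and all $w$ with
\[
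\ell^2\,\pi_w\{(1-\delta)h\}\le c_0 .
\]
\end{theorem}

\subsection{Beyond the horizon}

We now construct the distribution that shows Theorem~\ref{th:upper} to be sharp. Let $\g Y$ be any model satisfying (E), with associated max-stable vector $\g Z$. Fix $\xi\in(0,1]$ and a non-empty set $M\subset V$ of candidate roots; the main case is $M=V$. Colour the nodes by $p:V\to\{0,1\}$ so that neighbours have different colours. Let $\zeta_0,\zeta_1$ have distribution function $\exp(-x^{-3})$, let $\eta$ be uniform on $\{0,1\}$, and let $\g Z,\zeta_0,\zeta_1,\eta$ be independent. For a constant $\sigma\ge1$ put
\begin{equation}\label{eq:constr}
N=\max\Big\{1,\frac{\max_{v\in M}Z_v}{r|M|}\Big\}^{1/(1+\xi)},\qquad
X_i=\max\big\{Z_i,\ \sigma\zeta_{p(i)}N^{\one\{p(i)=\eta\}}\big\}.
\end{equation}
Thus $\g Z$ is observed above a lighter-tailed noise floor. When a very large event occurs somewhere in $M$, the floor rises at all nodes of a randomly chosen colour.

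\begin{theorem}\label{th:lower}
Assume (E) and $r\to\infty$. There are $\sigma\ge1$ and $c_*>0$, depending only on the constants in (E), for which the vector $\g X$ in~\eqref{eq:constr} has the following properties. It is in the domain of attraction of $\g Y$ and, once $r\ge1$, it satisfies (B) with exponent $\xi$ and a constant $K_B$ depending only on $\sigma$. Moreover:
\begin{itemize}
\item[(i)] With probability tending to one, $\hat T^w\ne T$ simultaneously for all $w$ and all admissible $k$ with $\ell\le c_*r$.
\item[(ii)] Suppose that $\log|M|=o(r)$, and let $\delta\in(0,1)$. There is a constant $C_*$ such that, with probability tending to one, $\hat T^w\ne T$ simultaneously for all admissible $k$ and all $w$ supported on $M$ with
\[
\ell^2\,\pi_w\{(1+\delta)h\}\ge C_* .
\]
\end{itemize}
\end{theorem}

The limit $\g Y$ is arbitrary here; only the way in which $\g X$ approaches it has been chosen. Part~(ii) matches Theorem~\ref{th:upper} in the constant $\xi/(1+\xi)$ of the horizon and in the order $\ell^{-2}$ of the weight that may lie beyond it.

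Part~(i) needs no relation between $r$ and $d$. Trees of bounded degree have $r\ge c\log d$, so for them the variogram tree needs at least a power of $d$ observations in the worst case, whatever the weights. In particular, Theorem~4 of \citet{EV22} becomes false if its conditions (T) and (D) on the bivariate margins are imposed on the edges only. A H\"usler--Reiss path with $d=n$ and $k=\lceil\sqrt n\rceil$ is a counterexample.

\begin{remark}\label{rem:xi}
Under (E) and $r\to\infty$, the bound in (B) cannot hold with fixed $K_B$ and $\xi>1$. Indeed, for fixed $J$, Lemma~\ref{lem:edges} gives $J$ nodes whose pairwise extremal correlations tend to zero. For fixed $q$, the number of these nodes with $U_i\le q$ has mean $Jq$ and second moment at most $Jq+J^2K_Bq^{1+\xi}+o(1)$. Letting $n\to\infty$ and then $J\to\infty$ gives $q^2\le K_Bq^{1+\xi}$ for all $q\in(0,1)$.
\end{remark}

\subsection{Sample size and choice of weights}

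Spreading the weight over several roots does not help to cover the tree, because $\pi_w(s)\ge1/2$ for every $w$ and every $s<r$. This gives the following thresholds.

\begin{corollary}\label{cor:n}
Assume (E) and $r/\log d\to\infty$. Let $\xi\in(0,1]$ and $\delta\in(0,1)$, and let $\g X^*$ be the vector of Theorem~\ref{th:lower} with $M=V$.
\begin{itemize}
\item[(i)] If $\log n\ge(1+\delta)(1+1/\xi)r$, $m$ is a centre and $k=k_0$, then $\bP(\hat T^{(m)}=T)\to1$ for every $\g X$ satisfying (B).
\item[(ii)] If $\log n\le(1-\delta)(1+1/\xi)r$, then for data from $\g X^*$,
\[
\bP\big(\hat T^w=T\text{ for some $w$ and some admissible $k$}\big)\to0 .
\]
\item[(iii)] Suppose that $\Delta^3/d\to\infty$, and fix the weights $w_m=1/d$. Then the conclusions of (i) and (ii) hold for this estimator with $r$ replaced by $\Delta$.
\end{itemize}
\end{corollary}

The centre is unknown in practice, so (i) describes an oracle. By (ii), no rule for selecting $w$ and an admissible $k$ does better. For the H\"usler--Reiss trees of Example~\ref{ex:HR} with $\Delta^3/d\to\infty$, equal weights double the exponent.

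\begin{example}
A H\"usler--Reiss path with parameter $\lambda$ on each edge has $r\sim\lambda d/4$ and $\Delta\sim\lambda d/2$. With Example~\ref{ex:HR}, this gives the table in Section~\ref{sec:intro}. Deep trees also arise from random sampling. Adding uniformly chosen edges while avoiding cycles, as in the simulations of \citet{EV22}, produces the minimum spanning tree of a complete graph with independent uniform edge weights. Its graph diameter is of order $d^{1/3}$ in probability \citep{ABGM17}. For such trees the critical value of $\log n$ is therefore of order $d^{1/3}$.
\end{example}

If $r\to\infty$ but $r=O(\log d)$, Theorems~\ref{th:upper} and~\ref{th:lower}(i) still show that the critical value of $\log(n/k)$ is of order $r$. For a prescribed root $m$, Theorem~\ref{th:lower}(ii) with $M=\{m\}$ identifies it as $(1+1/\xi+o(1))\max_iD_{mi}$. We do not determine the constant for the best weights in this regime.

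\section{Noisy max-stable data}\label{sec:bulk}

The noise in~\eqref{eq:constr} depends on $\g Z$, which we used to obtain the sharp constant. We now turn to the more familiar model
\begin{equation}\label{eq:add}
\g X=\g Z+\g\eps,\qquad \g\eps\ge\g0\text{ independent of }\g Z,\qquad \bP(\eps_i>x)\le K_\eps x^{-2},\quad x>0,
\end{equation}
with a fixed constant $K_\eps$ and arbitrary dependence within $\g\eps$. It contains both noise scenarios of \citet[Section~5]{EV22}, as well as the noiseless case. It satisfies (B) with $\xi=1/3$ and a constant depending only on $K_\eps$; see Appendix~\ref{app:ms}.

At $q=1$ the pre-asymptotic variogram does not depend on the root. We call
\[
\Gamma^{\mathrm{bulk}}_{ij}=\Var(L_i-L_j)
\]
the bulk variogram. It is the quantity estimated when no threshold is applied.

\begin{theorem}\label{th:bulk}
Let $\g Y$ be any multivariate Pareto vector, not necessarily a tree model, and let $\g X$ be as in~\eqref{eq:add}. Suppose that $k$ is admissible, that $q\to0$, and that
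\begin{equation}\label{eq:weak}
\ell^2\max_{i\in V}\sum_{m\in V}w_m\one\{\chi_{mi}>q^2\}\to0 .
\end{equation}
Then $\max_{i,j}|\hat\Gamma^w_{ij}-\Gamma^{\mathrm{bulk}}_{ij}|\to0$ in probability.
\end{theorem}

Under (E), $\chi_{mi}>q^2$ implies $|mi|\le C\ell$. For the combined variogram, condition~\eqref{eq:weak} therefore holds on paths if $\ell^3=o(d)$, and on all trees of bounded degree if $\ell=o(\log d)$. The latter covers the whole regime in which $d$ grows faster than any power of $n$. Under the conditions of the theorem, every method that starts from $\hat\Gamma^w$ receives an estimate of $\Gamma^{\mathrm{bulk}}$ as its input, although $k/n\to0$. The output can be unrelated to the extremes.

\begin{corollary}\label{cor:decoy}
Let $\g Y$, $k$ and $w$ be as in Theorem~\ref{th:bulk}, and let $T'$ be any sequence of trees on $V$. There is a noise vector with margins $\bP(\eps_i\le x)=\exp(-\sigma_0^2/x^2)$, where $\sigma_0$ is a universal constant, such that $\bP(\hat T^w=T')\to1$ in model~\eqref{eq:add}.
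\end{corollary}

For instance, let $T$ be a H\"usler--Reiss path with fixed edge parameter, $d=n$ and $k=\lfloor n^{0.8}\rfloor$, and let $T'$ share no edge with $T$. With probability tending to one, every edge of the combined variogram tree is wrong, while $\hat T_\chi=T$ on the same data.

Theorem~\ref{th:bulk} also suggests an interpretation of the simulations of \citet{EV22}. Their experiment with growing $d$ uses noise with independent components, for which they observe that even $k=n$ appears to recover the tree. In that situation, using the bulk does no harm.

For a single root, no noise is needed to cause failure.

\begin{proposition}\label{prop:pure}
Let $\g X=\g Z$ and assume (E) with $a>2$. There is a constant $c>0$, depending only on the constants in (E), such that if $k$ is admissible, $q\to0$ and $\ell\le cr$, then $\bP(\hat T^{(m)}=T\text{ for some }m\in V)\to0$.
\end{proposition}

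\section{Local roots}\label{sec:local}

The weakness of~\eqref{eq:avg} is that the same roots serve all pairs of nodes. For parameter estimation on a known tree, \citet{AMS21} use each root only for a subset of nearby nodes. If the tree is unknown, closeness can be judged from $\hat\chi_{ij}=k^{-1}\#\{t:R_{ti}\le k,\ R_{tj}\le k\}$. Let $\hat T_{\mathrm{loc}}$ be a minimum spanning tree for the weights
\[
\hat\rho_{ij}=\begin{cases}\hat\Gamma^{(i)}_{ij}+\hat\Gamma^{(j)}_{ij},&\text{if }\hat\chi_{ij}\ge1/\ell,\\ \infty,&\text{otherwise.}\end{cases}
\]
The screening removes distant pairs, whose empirical variogram can be small, as in the proof of Proposition~\ref{prop:pure}.

\begin{proposition}\label{prop:local}
Assume (B) and (E). If $k$ is admissible and $q\to0$, then $\bP(\hat T_{\mathrm{loc}}=T)\to1$.
\end{proposition}

Such a sequence $k$ exists whenever $\log d=o\{n/(\log n)^5\}$, regardless of the radius. In particular, the distributions of Theorem~\ref{th:lower} are not hard to learn.

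\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\theequation}{A.\arabic{equation}}

Unnumbered constants $c,C$ may change from line to line. We use two standard facts on spanning trees. If every non-adjacent pair $u,v$ is strictly heavier than each edge in $\ph(uv)$, then $T$ is the unique minimum spanning tree. If some such pair is strictly lighter than an edge in $\ph(uv)$, then $T$ is not a minimum spanning tree. We also use repeatedly that, for $s\ge0$,
\begin{equation}\label{eq:trunc}
\E_{m,q}(L_i-s)_+^2\le q^{-1}\E(L_i-s)_+^2=2e^{\ell-s}.
\end{equation}
Taking $s=\ell$ shows that
\begin{equation}\label{eq:crude}
0\le\Gamma^{(m)}_{ij}(q)\le C\ell^2\qquad\text{for }\ell\ge1 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:edges}}

Let $W=W_e$ and $\gamma'=\min(\gamma,1)$. Since $\E W\le1$, we have $\E e^{\gamma'|\log W|}\le K_W+1$, so all moments of $\log W$ are bounded. As $\E(\log W)^2\ge a$, the Paley--Zygmund inequality gives $\bP(|\log W|\ge\sqrt{a/2})\ge c$. Hence
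\[
2(1-\E\sqrt W)\ge\E(\sqrt W-1)^2\ge c ,
\]
and $-\E\log W\ge-2\log\E\sqrt W\ge c$ by Jensen's inequality. Now (i) follows from~\eqref{eq:tree}. For (ii), use $\chi_{mi}\le\E(W^m_i)^{1/2}=\prod_{e}\E W_e^{1/2}$ and $\bP(W<t)\le K_Wt^\gamma$. Finally, for $\theta\le\gamma'/2$, Taylor's formula gives $\log\E W^{-\theta}\le-\theta\,\E\log W+C\theta^2$. For small $\theta$ this is at most $-\theta(1+\delta)\E\log W$. Summing along the path proves (iii). \hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:conc}}

Let $\tau=10\log(nd)$, so that $k\ge\tau$ for admissible $k$ and large $n$. Put $U_{ti}=1-F_i(X_{ti})$ and $S_{ti}=\max(nU_{ti},1)$. For fixed $i,j$ let $G_t=\log(S_{ti}/S_{tj})$ and $\hat G_t=\log(R_{ti}/R_{tj})$. Both are bounded by $\log n$ in absolute value.

For a binomial variable with mean $\mu$, the Chernoff bound for the tail beyond $s$ is at most $\exp\{-(\sqrt s-\sqrt\mu)^2\}$, on either side of the mean. Applied to the uniform order statistics, this shows that outside an event of probability $2nde^{-\tau}$,
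\[
|\sqrt{S_{ti}}-\sqrt{R_{ti}}|\le\sqrt\tau\qquad\text{for all }t,i .
\]
Treating $R_{ti}\ge4\tau$ and $R_{ti}<4\tau$ separately, we get $|\log(S_{ti}/R_{ti})|\le4(\log n)\sqrt{\tau/R_{ti}}$. The sum of $R_{ti}^{-1/2}$ over any $k$ indices $t$ is at most $2\sqrt k$. Therefore, for $b=1,2$,
\begin{equation}\label{eq:rank}
\frac1k\sum_{t:R_{tm}\le k}|\hat G_t^b-G_t^b|\le C(\log n)^b\sqrt{\tau/k}.
\end{equation}
By Bernstein's inequality, outside an event of probability $6nd^3e^{-\tau}$,
\begin{equation}\label{eq:bern}
\Big|\frac1k\sum_{t:U_{tm}\le q}G_t^b-\E(G_1^b\mid U_{1m}\le q)\Big|\le C(\log n)^b\sqrt{\tau/k}
\end{equation}
for $b=0,1,2$, all $i,j,m$ and all admissible $k$. One of the index sets in~\eqref{eq:rank} and~\eqref{eq:bern} contains the other, and by the case $b=0$ they differ by at most $C\sqrt{k\tau}$ elements. Consequently,
\[
|\hat\Gamma^{(m)}_{ij}-\Var(G_1\mid U_{1m}\le q)|\le C(\log n)^2\sqrt{\tau/k}.
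\]
The variance on the left is that of $\min(L_i,\log n)-\min(L_j,\log n)$ under $\bP_{m,q}$. By~\eqref{eq:trunc}, removing the truncation changes the standard deviation by at most $2\sqrt{2/k}$, and hence the variance by at most $C(\log n)/\sqrt k$. The claim follows from $k\ge k_0$. \hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:bias}}

Let $\g A^q$ have the law of $(\log(U_i/q),\log(U_j/q))$ under $\bP_{m,q}$, and let $\g A=(-\log Y^m_i,-\log Y^m_j)$. Denote their distribution functions by $H_q$ and $H$, and put $s=(1-\delta/2)h$. By (B) and homogeneity, for $x,y\le s$,
\[
|H_q(x,y)-H(x,y)|\le q^{-1}K_B(qe^s)^{1+\xi}=K_Bq^{\delta\xi/2}.
\]
If $m\in\{i,j\}$, this uses the bivariate case of (B). Apply Lemma~\ref{lem:edges}(iii) with $\delta/4$ in place of $\delta$. Since $\g Y^m\ge\g W^m$, Markov's inequality gives, for $b=1,2$ and $x\ge0$,
\begin{equation}\label{eq:Atail}
\bP(A_b>s+x)\le\exp\{-\theta(s+x)+\theta(1+\delta/4)(1-\delta)h\}\le q^{\theta\beta\delta/4}e^{-\theta x}.
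\end{equation}
Thus $1-H(s,s)$ and $1-H_q(s,s)$ are at most $Cq^c$, and so $\sup_{\mathbb R^2}|H_q-H|\le Cq^c$.

Clip all coordinates to $[-\ell,\ell]$ and add $\ell$. The first, second and mixed moments of the resulting vectors are integrals of their survival functions over $[0,2\ell]$ or $[0,2\ell]^2$. Hence the variances of the two clipped differences differ by at most $C\ell^2q^c$.

It remains to bound the effect of clipping. We have $A^q_b\le\ell$, and both $\bP(A^q_b<-x)$ and $\bP(A_b<-x)$ are at most $e^{-x}$. With~\eqref{eq:Atail}, this shows that clipping moves each coordinate by at most $Cq^c$ in $L^2$. It thus changes each variance by at most $C\ell q^c$. The powers of $\ell$ are absorbed by decreasing $c$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{th:upper}}

Write $\pi=\pi_w\{(1-\delta)h\}$. Let $u,v$ be non-adjacent and $\{i,j\}\in\ph(uv)$. The roots $m$ with $\max(D_{mu},D_{mv},D_{mi},D_{mj})\le(1-\delta)h$ have weight at least $1-4\pi$. For these roots, \eqref{eq:tree} and Proposition~\ref{prop:bias} give $\Gamma^{(m)}_{uv}(q)-\Gamma^{(m)}_{ij}(q)\ge a/2$ if $q_0\le1/e$ is small enough. Using~\eqref{eq:crude} for the other roots, we obtain
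\[
\Gamma^w_{uv}(q)-\Gamma^w_{ij}(q)\ge(1-4\pi)a/2-4\pi C\ell^2\ge a/4
\]
if $c_0$ is small enough. On the event of Proposition~\ref{prop:conc}, which does not depend on $k$ or $w$, it follows that $\hat\Gamma^w_{uv}>\hat\Gamma^w_{ij}$ for large $n$. \hfill$\Box$

\subsection{Preliminaries on max-stable vectors}\label{app:ms}

We need two properties of the Poisson process that defines $\g Z$. First, the point at which the maximum $Z_i$ is attained is almost surely unique and is distributed as $Z_i\g W^i$, with independent factors \citep{DEO16}. In particular,
\begin{equation}\label{eq:ratio}
\bP(Z_i>uZ_j)\le\bP(W^i_j<1/u),\qquad u>0.
\end{equation}
Second, $\one\{Z_v>t\}$ is at most the number of points with $y_v>t$. The Mecke formula \citep[Theorem~4.1]{LP17} therefore gives, for measurable $f\ge0$ and $t>0$,
\begin{equation}\label{eq:mecke}
\E[f(\g Z);Z_v>t]\le\int_{\{y_v>t\}}\E f(\g Z\vee\g y)\,\Lambda(\mathrm d\g y)=t^{-1}\E f(\g Z\vee t\g Y^v).
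\end{equation}
Here and below, $\g Y^v$ is independent of $\g Z$ and $\vee$ is the componentwise maximum.

\begin{lemma}\label{lem:B}
Let $\g X\ge\g Z$ have continuous margins, let $\xi\in(0,1]$, and suppose that $\bP(Z_i\le x<X_i)\le Kx^{-1-\xi}$ for all $i$ and $x\ge1$. Then $\g X$ is in the domain of attraction of $\g Y$, and (B) holds with $K_B$ depending only on $K$.
\end{lemma}

\begin{proof}
It suffices to consider $0<u_i\le1/2$. Choose $x_i$ with $\bP(X_i>x_i)=u_i$. Then $1-e^{-1/x_i}\le u_i$, so $1/x_i\le2u_i\le1$, and the assumption gives $|1/x_i-u_i|\le Cu_i^{1+\xi}$. For $I\subset V$, consecutive terms in the list
\begin{gather*}
\bP(\exists i\in I:U_i\le u_i),\qquad \bP(\exists i\in I:Z_i>x_i)=1-\exp\{-\Lambda(\exists i\in I:y_i>x_i)\},\\
\Lambda(\exists i\in I:y_i>x_i),\qquad\Lambda(\exists i\in I:y_i>1/u_i)
\end{gather*}
therefore differ by at most $C\|\g u\|_\infty^{1+\xi}$, where $C$ depends only on $K$ and $|I|$. The case $I=V$ gives the domain of attraction. Inclusion--exclusion for $|I|\le3$ gives (B).
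\end{proof}

In model~\eqref{eq:add} we have
\begin{equation}\label{eq:addtail}
\bP(Z_i\le x<X_i)\le\bP(x-x^{2/3}<Z_i\le x)+\bP(\eps_i>x^{2/3})\le Cx^{-4/3},\qquad x\ge1,
\end{equation}
so the lemma applies with $\xi=1/3$.

\subsection{Proof of Theorem~\ref{th:lower}}

The margins of~\eqref{eq:constr} are continuous. For $r\ge1$, a union bound gives $\bP(N>t)\le t^{-1-\xi}$ for all $t>0$. Hence $\bP(Z_i\le x<X_i)\le\E(\sigma\zeta_0/x)^{1+\xi}\le C\sigma^2x^{-1-\xi}$, and Lemma~\ref{lem:B} applies.

Below, the constants $c,C,c_2,C_2$ do not depend on $\sigma$. The terms $o(1)$, $O(1)$ and $O_\bP(\cdot)$ may depend on $\sigma$, but they are uniform in the nodes and levels $q$ under consideration. By Proposition~\ref{prop:conc}, it suffices to find, for each $(k,w)$ in the statement, an edge $e$ and nodes $j,l$ with $|jl|=2$ and $e\in\ph(jl)$ such that $\Gamma^w_e(q)-\Gamma^w_{jl}(q)$ exceeds a fixed positive constant.

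\medskip\noindent\textbf{Step 1: margins.}
Let $\bar F(x)=1-\exp(-x^{-1}-\sigma^3x^{-3})$ be the survival function of $Z_m\vee\sigma\zeta_{p(m)}$. It satisfies $\bar F(x)\ge\min(1,1/x)/2$. We have
\begin{equation}\label{eq:union}
\{X_m>x\}\subset\{Z_m>x\}\cup\{\sigma\zeta_{p(m)}>x\}\cup B,\qquad B=\{N>1,\ \sigma\zeta_{p(m)}N>x\},
\end{equation}
and the first two events on the right are contained in $\{X_m>x\}$. For $f\ge0$ put
\[
\|f\|=\sup_{v\in V,\,t\ge0}\E f(\g Z\vee t\g Y^v).
\]
Given $\zeta_{p(m)}$, the event $B$ says that $Z_v>r|M|t$ for some $v\in M$, where $t=\max\{1,x/(\sigma\zeta_{p(m)})\}^{1+\xi}$. By~\eqref{eq:mecke}, a union bound and $\E\zeta_0<2$,
\begin{equation}\label{eq:Bbound}
\E[f(\g Z);B]\le\frac{\|f\|}{r}\,\E\min(1,\sigma\zeta_0/x)\le\frac{4\sigma}{r}\|f\|\bar F(x).
\end{equation}
With $f=1$ this gives $\bar F(x)\le\bP(X_m>x)\le(1+4\sigma/r)\bar F(x)$. Hence, for every $i$,
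\begin{equation}\label{eq:Lg}
|L_i-\varphi(\log X_i)|\le4\sigma/r=o(1),\qquad \varphi(y)=-\log\bar F(e^y).
\end{equation}
With $u=e^{-y}+\sigma^3e^{-3y}$, the derivative $\varphi'(y)$ lies between $u/(e^u-1)$ and $3u/(e^u-1)$. Also $\bar F(x)\le(1+\sigma^3)\min(1,1/x)$. Therefore
\begin{equation}\label{eq:phi}
0\le\varphi'\le3,\qquad \varphi'(y)\ge1/4\ \text{ for }y\ge\log\sigma,\qquad \varphi(y)=y_++O(1).
\end{equation}

\medskip\noindent\textbf{Step 2: the conditional law.}
From now on, $x$ is chosen such that $\bP(X_m>x)=q$, with $x=0$ if $q=1$. By Step~1, $(\log x)_+=\ell+O(1)$. If $x\ge1$, then $1/x\le2q$, and~\eqref{eq:mecke} gives $\E[f(\g Z);Z_m>x]\le2q\,\E f(\g Z\vee x\g Y^m)$. If $x<1$, then $q\ge1/2$, and the same expectation is at most $2q\,\E f(\g Z)$. The second event in~\eqref{eq:union} is independent of $\g Z$ and has probability at most $q$. Together with~\eqref{eq:Bbound}, this yields
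\begin{equation}\label{eq:dom}
\E_{m,q}f(\g Z)\le2\,\E f(\g Z\vee x\g Y^m)+3\,\E f(\g Z)+o(1)\|f\|.
\end{equation}
In particular, for all $v\in V$ and $t\ge1$,
\begin{equation}\label{eq:Ztail}
\bP_{m,q}(Z_v>t)\le5/t+2\,\bP(xY^m_v>t)+o(1).
\end{equation}
By Lemma~\ref{lem:edges}(i) and Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
\log(xY^m_v)\le\ell-D_{mv}+O_\bP\big(1+\sqrt{D_{mv}}\big).
\end{equation}

\medskip\noindent\textbf{Step 3: nodes at graph distance two.}
Let $|jl|=2$ and $f(\g z)=|\log(z_j/z_l)|^4$. We have $f(\g z\vee t\g y)\le f(\g z)+f(\g y)$. The ratio $Y^v_j/Y^v_l$ is a product of two factors $W_e^{\pm1}$. So~\eqref{eq:ratio} and Lemma~\ref{lem:edges}(i) give $\|f\|\le C$, and~\eqref{eq:dom} gives $\E_{m,q}f(\g Z)\le6C$ for large $n$.

The nodes $j$ and $l$ have the same colour, hence the same noise floor. Thus $|\log(X_j/X_l)|\le|\log(Z_j/Z_l)|$. By~\eqref{eq:Lg}, \eqref{eq:phi} and the Cauchy--Schwarz inequality, for \emph{all} $m$ and $q$,
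\begin{equation}\label{eq:two}
\Gamma^{(m)}_{jl}(q)\le C_2\,\bP_{m,q}(X_j\ne X_l)^{1/2}+o(1)\le C_2+o(1).
\end{equation}

\medskip\noindent\textbf{Step 4: very distant roots.}
Let $j,l$ be distinct neighbours of a node $i$. Consider roots $m$ such that, for $v\in\{i,j,l\}$, we have $D_{mv}\ge2\ell$ and $D_{mv}$ exceeds a fixed sequence tending to infinity. Then $\bP(xY^m_v>1)\to0$ by~\eqref{eq:cheb}, and~\eqref{eq:Ztail} becomes $\bP_{m,q}(Z_v>t)\le5/t+o(1)$.

The conditional probability of $\{X_m>x\}$ given $\zeta_{p(j)}$ is non-decreasing in $\zeta_{p(j)}$. Hence
\[
\bP_{m,q}(\zeta_{p(j)}<\sigma^{-1/2})\le\bP(\zeta_0<\sigma^{-1/2})\le\sigma^{-1/2}.
\]
We have $X_j=X_l$ unless this event occurs or $Z_j\vee Z_l>\sqrt\sigma$. By~\eqref{eq:two},
\[
\Gamma^{(m)}_{jl}(q)\le C_2(11\sigma^{-1/2})^{1/2}+o(1).
\]

Next, let $v$ be the node in $\{i,j\}$ whose colour differs from that of $m$. Under $\bP_{m,q}$, the variable $\zeta_{p(v)}$ keeps its law and is independent of $(\g Z,\eta,\zeta_{p(m)})$. Condition on this triple, which fixes the value of $\g X$ at the other node of $\{i,j\}$. Then $\varphi(\log X_v)$ is a non-decreasing function of $\zeta_{p(v)}$. If $Z_v\le\sigma$, then by~\eqref{eq:phi} it increases by at least $1/4$ as $\log\zeta_{p(v)}$ moves from $0$ to $1$. In that case its conditional variance is at least
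\[
2c_2:=\bP(\log\zeta_0\le0)\,\bP(\log\zeta_0\ge1)/16 .
\]
For $\sigma\ge10$ we have $\bP_{m,q}(Z_v\le\sigma)\ge1/2-o(1)$, and so $\Gamma^{(m)}_{ij}(q)\ge c_2-o(1)$.

We now fix $\sigma\ge10$ so large that $C_2(11\sigma^{-1/2})^{1/2}\le c_2/2$. For the roots of this step, we then have
\begin{equation}\label{eq:gap}
\Gamma^{(m)}_{ij}(q)-\Gamma^{(m)}_{jl}(q)\ge c_2/2-o(1).
\end{equation}

\medskip\noindent\textbf{Step 5: proof of (i).}
Fix an integer $J$ with $(1-1/J)c_2/2-C_2/J\ge c_2/4$. With the constants of Lemma~\ref{lem:edges}, put $\varrho=r/(3JC_1)$ and $c_*=c_1/(12JC_1)$. The tree contains a path with at least $r/C_1=3J\varrho$ edges. For large $n$ we can thus choose $J$ interior nodes of this path whose balls of graph radius $\varrho$ are disjoint.

For any $w$, one of these balls has weight at most $1/J$. Let $i$ be its midpoint, and let $j,l$ be two neighbours of $i$. If $\ell\le c_*r=c_1\varrho/4$, every root outside the ball satisfies $D_{mv}\ge c_1(\varrho-1)\ge2\ell$ for $v\in\{i,j,l\}$ and large $n$. Using~\eqref{eq:gap} outside the ball and~\eqref{eq:two} inside it, we obtain
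\[
\Gamma^w_{ij}(q)-\Gamma^w_{jl}(q)\ge c_2/4-o(1).
\]

\medskip\noindent\textbf{Step 6: proof of (ii).}
By (i) we may assume that $\ell>c_*r$. Then $\ell\to\infty$ and $\log(r|M|)=o(\ell)$. Let $i$ attain the maximum in $\pi_w\{(1+\delta)h\}$, let $i'$ be a neighbour of $i$, and let $m\in M$ satisfy $D_{mi}>(1+\delta)\beta\ell$.

Put $b=1-\beta-\delta\beta/2\ge1/4$. For $v\in\{i,i'\}$ we have $D_{mv}\ge(1+\delta)\beta\ell-C_1$, and hence
\[
\ell-D_{mv}-b\ell=(1+\delta/2)\beta\ell-D_{mv}\le-\delta D_{mv}/4+O(1).
\]
By~\eqref{eq:Ztail} and~\eqref{eq:cheb}, $\bP_{m,q}(\log Z_v>b\ell)\to0$.

By Step~1, $\bP(Z_m>x)/q\to1$. So $\bP_{m,q}$ is within $o(1)$ in total variation of $\bP(\,\cdot\mid Z_m>x)$. Under the latter law, $(\zeta_0,\zeta_1,\eta)$ has its unconditional distribution, and since $m\in M$,
\[
\log N\ge(1-\beta)\{\log x-\log(r|M|)\}=(1-\beta-o(1))\ell .
\]
We combine this with~\eqref{eq:Lg} and~\eqref{eq:phi}. With $\bP_{m,q}$-probability tending to one, the node $v\in\{i,i'\}$ of colour $\eta$ has $L_v\ge(1-\beta-o(1))\ell$, and the other node has $L_v\le b\ell+O(1)$. Each of the events $\{\pm(L_i-L_{i'})\ge\delta\beta\ell/4\}$ thus has probability at least $1/2-o(1)$. It follows that $\Gamma^{(m)}_{ii'}(q)\ge(\delta\beta\ell)^2/20$ for large $n$.

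Summing over these roots gives $\Gamma^w_{ii'}(q)\ge(\delta\beta)^2C_*/20$. As $d\ge3$, the edge $\{i,i'\}$ belongs to $\ph(jl)$ for some $j,l$ with $|jl|=2$, and $\Gamma^w_{jl}(q)\le C_2+o(1)$ by~\eqref{eq:two}. The choice $C_*=20(C_2+1)/(\delta\beta)^2$ completes the proof. \hfill$\Box$

\subsection{Proof of Corollary~\ref{cor:n}}

Note that $1+1/\xi=1/\beta$. In (i) we have $\log d=o(\log n)$, so $\ell\sim\log n$ for $k=k_0$. Hence $(1-\delta/3)h\ge r$ for large $n$. For the unit weight at a centre this means $\pi_w\{(1-\delta/3)h\}=0$, and Theorem~\ref{th:upper} applies.

For (ii), let $s<r$. The sets $\{m:D_{mi}\le s\}$, $i\in V$, are subtrees of $T$, and by the definition of $r$ they have no common node. Pairwise intersecting subtrees of a tree always have a common node (the Helly property), so two of these sets are disjoint. One of the two has weight at most $1/2$, which shows that $\pi_w(s)\ge1/2$ for every $w$. Under the assumption on $n$, we have $(1+\delta)h\le(1-\delta^2)r<r$ for every $k$. Theorem~\ref{th:lower}(i) covers $\ell\le c_*r$. For $\ell>c_*r$ we have $\ell^2\pi_w\{(1+\delta)h\}\ge c_*^2r^2/2\to\infty$, so Theorem~\ref{th:lower}(ii) applies.

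The positive part of (iii) follows as (i), since $\pi_w(\Delta)=0$. For the negative part, take $m_0,i$ with $D_{m_0i}=\Delta$. At least $\delta^2\Delta/C_1$ nodes $m$ on the path from $m_0$ to $i$ satisfy $D_{mi}>(1-\delta^2)\Delta\ge(1+\delta)h$. By Lemma~\ref{lem:edges}(i), $r\ge c\Delta$. For equal weights and $\ell>c_*r$ we therefore have $\ell^2\pi_w\{(1+\delta)h\}\ge c\delta^2\Delta^3/d\to\infty$, and we conclude as before. \hfill$\Box$

\subsection{Proof of Theorem~\ref{th:bulk}}\label{app:bulk}

We split the Poisson process, in the spirit of the mixing bounds of \citet{DE12}. Fix $i,j$ and a root $m$ with $\chi_{mi},\chi_{mj}\le q^2$. Choose $x$ with $\bP(X_m>x)=q$, so that $1/x\le2q\le1$ for large $n$. The event $A=\{Z_m>x\}$ is contained in $\{X_m>x\}$, and by~\eqref{eq:addtail} the difference has probability at most $Cq^{4/3}$. Thus $\bP_{m,q}$ is within $Cq^{1/3}$ of $\bP(\,\cdot\mid A)$ in total variation.

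Let $\g Z'$ be the maximum of the Poisson points with $y_m\le x$. Then $(\g Z',\g\eps)$ is independent of $A$. If $Z_i'\ne Z_i$, the point attaining $Z_i$ has $y_m>x$. By the first property in Appendix~\ref{app:ms},
\[
\bP(Z'_i\ne Z_i)\le\E\big(1-e^{-W^i_m/x}\big)\le\E\min(1,W^i_m)=\chi_{mi}\le q^2,
\]
and likewise for $j$. We compare both the law of $(X_i,X_j)$ given $A$ and its unconditional law with the law of $(Z_i'+\eps_i,Z_j'+\eps_j)$. This shows that they differ by at most $2q^2/\bP(A)+2q^2\le Cq$ in total variation.

The laws of $(L_i,L_j)$ under $\bP_{m,q}$ and $\bP$ therefore differ by at most $Cq^{1/3}$. By~\eqref{eq:trunc}, truncating at $2\ell$ moves $L_i$ and $L_j$ by at most $\sqrt{2q}$ in $L^2$ under either law. Hence
\[
|\Gamma^{(m)}_{ij}(q)-\Gamma^{\mathrm{bulk}}_{ij}|\le C\ell^2q^{1/3}\to0 .
\]
The remaining roots have weight $o(\ell^{-2})$ by~\eqref{eq:weak}, uniformly in $i,j$. By~\eqref{eq:crude} and $\Gamma^{\mathrm{bulk}}_{ij}\le4$, they contribute $o(1)$. Proposition~\ref{prop:conc} completes the proof. \hfill$\Box$

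\subsection{Proof of Corollary~\ref{cor:decoy}}

Delete each edge of $T'$ independently with probability $1/2$. Give the resulting components independent labels with distribution function $F_0(x)=\exp(-x^{-2})$. Let $\zeta_i$ be the label of the component of $i$, and put $\eps_i=\sigma_0\zeta_i$. The variables $L_i'=-\log\{1-F_0(\zeta_i)\}$ are standard exponential. If $i$ and $j$ have graph distance $s$ in $T'$, then
\[
\Var(L_i'-L_j')=2(1-2^{-s}).
\]
This equals $1$ on the edges of $T'$ and is at least $3/2$ for all other pairs.

The quantity $\E(L_i-L_i')^2$ depends only on $\sigma_0$, because the law of $(Z_i,\zeta_i)$ is fixed. As $\sigma_0\to\infty$, we have $X_i/\sigma_0\to\zeta_i$, and the distribution function of $X_i/\sigma_0$ converges uniformly to $F_0$. So $L_i\to L_i'$ almost surely. The convergence also holds in $L^2$, since all these variables are standard exponential. For a large universal $\sigma_0$, we thus have $\Gamma^{\mathrm{bulk}}_{ij}\le1.1$ on the edges of $T'$ and $\Gamma^{\mathrm{bulk}}_{ij}\ge1.4$ for all other pairs. Now apply Theorem~\ref{th:bulk}. \hfill$\Box$

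\subsection{Proof of Proposition~\ref{prop:pure}}

For each $m$ choose $j$ with $D_{mj}\ge r$. By Lemma~\ref{lem:edges}, $\chi_{mj}\le q^2$ if $\ell\le cr$ and $c$ is small enough. We use the notation of Appendix~\ref{app:bulk}, where now $\bP_{m,q}=\bP(\,\cdot\mid A)$. On $A$, the variable $Z_m$ is determined by the points with $y_m>x$, which are independent of $\g Z'$. Hence the law of $(L_m-\ell,L_j)$ under $\bP_{m,q}$ is within $Cq$ in total variation of that of two independent standard exponential variables. Truncating at $2\ell$ as before gives $\Gamma^{(m)}_{mj}(q)\to2$, uniformly in $m$.

Let $\{m,i\}$ be the first edge of $\ph(mj)$. By Lemma~\ref{lem:B} and Proposition~\ref{prop:bias}, $\Gamma^{(m)}_{mi}(q)\ge a-o(1)$. Since $a>2$, the claim follows from Proposition~\ref{prop:conc}. \hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:local}}

Put $\chi_{ij}(q)=\bP_{i,q}(U_j\le q)$. Proposition~7 in the Supplementary Material of \citet{EV22} states that, for a universal constant $K$ and all $s>0$,
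\[
\bP\{|\hat\chi_{ij}-\chi_{ij}(q)|>s\}\le5\exp\{-(3k/10)\min(s^2/K^2,1)\}.
\]
By a union bound and (B), with probability tending to one,
\[
\max_{i,j}|\hat\chi_{ij}-\chi_{ij}|\le C(\log n)^{-5/2}+K_Bq^\xi=o(1/\ell).
\]
On this event and for large $n$, Lemma~\ref{lem:edges} shows that every edge of $T$ passes the screening, and that every pair that passes has $\max(D_{ij},D_{ji})\le C\log\ell\le h/2$. Propositions~\ref{prop:conc} and~\ref{prop:bias} then give $\hat\rho_{ij}=\Gamma^{(i)}_{ij}+\Gamma^{(j)}_{ij}+o_\bP(1)$, uniformly over these pairs. By~\eqref{eq:tree},
\[
\Gamma^{(i)}_{ij}+\Gamma^{(j)}_{ij}=\sum_{\{u,v\}\in\ph(ij)}\{\Var(\log W^u_v)+\Var(\log W^v_u)\},
\]
and each summand is at least $2a$. With probability tending to one, every non-adjacent pair is therefore strictly heavier than all edges on its path. \hfill$\Box$

\end{document}
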